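\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\done}{\hfill\ensuremath{\blacksquare}}

\begin{document}
\title{Sparse Regression Codes for Well-Conditioned\\ Gaussian Networks of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random coding schemes for multi-terminal problems search jointly over the codebooks of $K$ terminals, at a cost exponential in $K$. We show that spatially coupled sparse regression codes allow joint encoding and joint decoding in $O(K^3)$ operations, at a block length that does not depend on $K$. We assume jointly Gaussian variables whose normalized conditional covariance matrices have eigenvalues in $[1/\kappa,\kappa]$. These matrices are otherwise arbitrary. A block length of $\mathrm{poly}(\kappa/\epsilon)\log(1/\theta)$ suffices to come within $\epsilon$ nats per terminal of the multivariate covering and packing bounds, with an expected fraction at most $\theta$ of the terminals in error. The constant in the running time is exponential in this block length. Each codebook is drawn at random knowing only its own rates and $(\kappa,\epsilon,\theta)$. Under the same assumptions we obtain codes for distributed compression, multiple descriptions, broadcast channels with known interference, interference networks and two-hop compress-and-forward networks. In interference networks, an outer code lets a receiver recover all of its messages at block length $O(\log K)$, which is the optimal order.
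\end{abstract}

\section{Introduction}\label{sec:intro}
Most achievability proofs in network information theory rest on two searches \cite{EGK}. An encoder looks for several codewords that are jointly typical with its observation, and a decoder looks for several codewords that jointly explain its own. When $K$ codebooks are involved, both searches range over a product of $K$ sets. Concatenation makes the cost polynomial in the block length, but leaves it exponential in the size of the network \cite{Dik}.

Several methods avoid the joint search. When there is one decoder, rate splitting replaces it by a chain of up to $2K-1$ single-user steps, with codes tuned to the joint distribution \cite{RU,CB}. For several receivers, rate splitting with successive decoding can be strictly suboptimal \cite{SWSC}. Sliding-window superposition coding \cite{SWSC}, polar codes \cite{WS} and spatially coupled LDPC codes \cite{Yedla} address this difficulty, and polar codes have also been developed for distributed quantization \cite{Sener}. These works fix the number of users and let the block length grow. Coupled schemes with a growing number of users have been analyzed for particular multiple-access models \cite{TS,HRV}, again with growing block length.

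Sparse regression codes (SPARCs) were introduced by Joseph and Barron \cite{JB1,JB2}. They attain the point-to-point Gaussian limits with feasible algorithms \cite{JB2,VST,RHV}; see \cite{RV} for recent work. Venkataramanan and Tatikonda \cite{VT} proposed to bin a SPARC by dividing its sections into subsections. They treated the Wyner-Ziv and dirty paper problems, for a range of parameters, with minimum-distance encoding and decoding. They closed by calling for efficient sparse regression modules that could be assembled into codes for multiple descriptions, distributed compression, interference channels and relay channels. Multi-terminal coding is also among the open directions in \cite[Sec.~10.3]{VTB}.

In this paper we construct such modules, and show that their block length need not grow with the network. There are three:
\begin{enumerate}
\item Joint encoding over $K$ codebooks, at the rates of the multivariate covering lemma (Theorem \ref{thm:cov}),
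\item Joint decoding over $K$ codebooks, at the rates of the multivariate packing lemma (Theorem \ref{thm:pack}),
\item Binning by subsections, which lets the output of the first be the input of the second (Lemma \ref{lem:lists}).
\end{enumerate}
We assume that the auxiliary variables have unit variance, that they are jointly Gaussian with the observations, and that their conditional covariance has eigenvalues in $[1/\kappa,\kappa]$. We allow a rate loss of $\epsilon$ per terminal and an average per-terminal error probability $\theta$, the criterion of \cite{Pol}. The block length and the size of each design matrix then depend on $(\kappa,\epsilon,\theta)$ alone, and the algorithms take $O(K^3)$ operations. The ensemble does not depend on the covariance, so one set of codebooks serves decoders that see different channels. To our knowledge, no family of codes was previously known to reach these rate regions for general well-conditioned covariances with time polynomial in $K$ and block length independent of $K$.

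In Section \ref{sec:sparc}, we describe the ensemble. It is the band-diagonal SPARC of \cite{BK,RHV} with the subsections of \cite{VT}. Spreading a message diagonally over layers and blocks is an idea from \cite{Fos,SWSC}. The key property is a chain rule: however far the terminals have advanced along their matrices, the information in their next sections adds up to nearly the sum-rate bound. The discrepancy per terminal does not depend on $K$.

In Section \ref{sec:mod}, we use this to replace both joint searches by searches over single sections. The encoder is a likelihood encoder \cite{SCP} with one extra, artificial candidate, a device taken from conditional importance sampling \cite{ADH}. It makes every analog signal in the network exactly Gaussian, and it controls the dependence between the quantization error and the other columns of a bin. The decoder can always advance a constant fraction of the unfinished terminals. It therefore needs only a constant number of rounds, which limits the propagation of errors.

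In Section \ref{sec:src}, we obtain the Berger-Tung and multiple description regions for Gaussian test channels. Section \ref{sec:bc} treats Marton's region for broadcast channels with known interference, and Section \ref{sec:ic} treats interference and relay networks. The Wyner-Ziv and dirty paper limits, for all parameter values, are the cases $K=1$.

The results concern scaling in $K$. The number of columns is exponential in $\mathrm{poly}(\kappa/\epsilon)$, so for a small fixed network we claim no gain in complexity over concatenation or polar codes. Every fixed non-degenerate network has finite $\kappa$. For growing networks, bounded $\kappa$ is a real restriction. It holds, for example, for independent streams sent through a channel matrix of bounded operator norm, and for a stationary field of bounded spectral density quantized at a fixed resolution. As the loss is $\epsilon$ per terminal, the results are informative when the rates per terminal are of order one. Probabilities, distortions and powers are averaged over the ensemble, with the network fixed before the matrices are drawn.

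\emph{Notation}: Logarithms are natural and all Gaussian variables are centered unless stated otherwise. Bold letters denote sequences of length $n$ and design matrices. $\norm{\cdot}$ is the Euclidean or operator norm, and $\abs{\mb X}^2=\norm{\mb X}^2/n$, summed over components for a vector-valued sequence. For a set $S$, $V_S=(V_k)_{k\in S}$, $R(S)=\sum_{k\in S}R_k$, and $1_S$ is the indicator vector. A real arithmetic operation, an evaluation of $\exp$ or $\log$, and a uniform or Gaussian sample each count as one operation. Constants in $O(\cdot)$ depend only on $(\kappa,\epsilon,\theta)$.

\section{Coupled Sparse Regression Codes}\label{sec:sparc}
\subsection{The Ensemble}
The design matrix $\mb A$ has $n=NB$ rows, grouped into $B$ blocks of $N$ rows. Its columns are grouped into $L=B+w-1$ sections. Section $t$ \emph{occupies} the blocks $b\in\{1,\dots,B\}$ with $t-w+1\le b\le t$. Its entries are i.i.d.\ $\mc N(0,1)$ in these blocks and zero elsewhere. A codeword is $\mb A\beta$, where $\beta$ has one non-zero entry in each section, equal to $w^{-1/2}$. Each block is occupied by $w$ sections, so a fixed $\beta$ gives symbols of unit variance. Sections $w,\dots,B$ occupy $w$ blocks each and are called \emph{interior}. The other $2(w-1)$ are \emph{boundary} sections.

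Fix $\kappa\ge2$, $\epsilon\in(0,1)$ and $\theta\in(0,\frac12)$. Throughout the paper,
\begin{gather*}
\gamma=\frac\epsilon5,\qquad w=\Big\lceil\frac{\kappa^2}{\gamma}\Big\rceil,\qquad B=\Big\lceil\frac{24w\kappa^4}{\epsilon^3}\Big\rceil,\qquad
T=\Big\lceil\frac{\kappa L}{\gamma}\log\frac{2L}{\theta}\Big\rceil,\qquad c_0=\frac{1024\,w\kappa^2}{\gamma^2},\\
N=\Big\lceil\frac{8\kappa}{\gamma^2}\Big(T\log(1+c_0)+\log\frac{52L}{\theta}\Big)\Big\rceil,\qquad p=e^{-N\gamma^2/(4\kappa)}.
\end{gather*}
These choices give $\kappa/w\le\frac12$, $w/B\le\epsilon/(24\kappa)$, $(\log2)/N\le\epsilon/6$ and
\be\label{eq:par}
26(1+c_0)^TL\sqrt p\le\theta/2 .
\ee
None of them involves $K$, and $n\le(\kappa/\epsilon)^c\log(1/\theta)$ for an absolute constant $c$. Let $M(R)$ be the least of $1,2,4,\dots$ that is at least $e^{NR}$.

\begin{defi}[Nested coupled SPARC]
A codebook with rates $(R,R')$, where $R'\le R\le\kappa$, has $M(R)$ columns in each interior section, divided into subsections of $M(R')$ columns. Each boundary section has $M(\kappa+1)$ columns, each of which is a subsection by itself. When subsections are not used, we speak of a codebook of rate $R$.
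\end{defi}

Each of $K$ \emph{terminals} has such a codebook, and the matrices $\mb A_1,\dots,\mb A_K$ are independent. A physical node may operate several terminals. Naming one subsection in every section takes a rate of at most
\be\label{eq:binrate}
R-R'+\frac{\log 2}{N}+\frac{2w(\kappa+2)}{B}\le R-R'+\epsilon\qquad(R'\ge0).
\ee

\subsection{Ideal Columns}
\begin{defi}
A jointly Gaussian pair $(V,Y)$ with $V\in\mathbb R^K$ is \emph{regular} if each $V_k$ has unit variance and the eigenvalues of $\Sigma=\Cov(V|Y)$ lie in $[1/\kappa,\kappa]$.
\end{defi}

Regularity is preserved when coordinates of $V$ are dropped or moved into $Y$, as these operations take principal submatrices of $\Sigma$ or $\Sigma^{-1}$. The rate conditions are expressed through
\[
J(S|Y)=\sum_{k\in S}h(V_k)-h(V_S|Y)=-\tfrac12\log\det\Cov(V_S|Y).
\]

We split each $V_k$ into $w$ \emph{layers}. Let $u=w^{-1/2}(1,\dots,1)^\top$ and
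\[
W_k=(W_{k,1},\dots,W_{k,w})^\top=uV_k+(I-uu^\top)G_k,
\]
where the $G_k\sim\mc N(0,I_w)$ are independent of each other and of $(V,Y)$. Then $W_k\sim\mc N(0,I_w)$ and $V_k=u^\top W_k$. An \emph{ideal array} $(\mb W,\mb Y)$ for $(V,Y)$ consists of $n$ independent copies of $(W,Y)$, one for each row. The \emph{ideal column} $\mb W_{k,t}$ has the entry $W_{k,t-b+1}$ in each row of a block $b$ occupied by section $t$, and is zero elsewhere. Thus
\[
\mb V_k=w^{-1/2}\sum_{t=1}^L\mb W_{k,t}.
\]
If each ideal column occurs in the corresponding section of $\mb A_k$, then $\mb V_k$ is a codeword. In the next three lemmas $(V,Y)$ is regular.

\begin{lem}\label{lem:cond}
Let $x\in\{0,\dots,w\}^K$, and condition on $Y$ and on the first $x_k$ layers of each terminal $k$. Put
\[
\mu=\E[V|Y],\quad s_k=w^{-1/2}\sum_{j\le x_k}W_{k,j},\quad \Theta=\Sigma^{-1}-I,\quad \Delta=\mathrm{diag}(1-x_k/w),\quad \Xi=(I+\Theta\Delta)^{-1}\Theta.
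\]
The next layers $(W_{k,x_k+1})_{k:x_k<w}$ are conditionally Gaussian. Their mean and covariance are the restrictions to these $k$ of
\be\label{eq:drift}
w^{-1/2}\big[(I+\Theta\Delta)^{-1}\Sigma^{-1}\mu-\Xi s\big]\qquad\text{and}\qquad I-\Xi/w .
\ee
The matrix $\Xi$ is symmetric and $\norm\Xi\le\kappa$.
\end{lem}
\begin{IEEEproof}
Let $z$ be the vector of unknown layers. Then $V=s+U^\top z$, where the row of $U$ for a layer of terminal $k$ has the single non-zero entry $w^{-1/2}$ in position $k$. Thus $U^\top U=\Delta$ and $\norm U\le1$. Given $Y$, the density of $W$ relative to the standard Gaussian law is proportional to $\exp(-\frac12V^\top\Theta V+V^\top\Sigma^{-1}\mu)$. Hence $z$ has precision matrix $\Pi=I+U\Theta U^\top\succeq I/\kappa$ and mean $\Pi^{-1}U(\Sigma^{-1}\mu-\Theta s)$. We have $\det(I+\Theta\Delta)=\det\Pi>0$ and $\Pi U=U(I+\Theta\Delta)$. It follows that $\Pi^{-1}U=U(I+\Theta\Delta)^{-1}$ and $\Pi^{-1}=I-U\Xi U^\top$, which gives \eqref{eq:drift}.

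The same identities give $\Xi=\Theta-\Theta U^\top\Pi^{-1}U\Theta$. So $\Xi$ is symmetric, and
\[
y^\top\Xi y=\min_z\big\{\norm z^2+(y+U^\top z)^\top\Theta(y+U^\top z)\big\}.
\]
Let $\norm y=1$. Taking $z=0$ bounds the minimum above by $\kappa-1$. Since $\Theta\succeq-(1-1/\kappa)I$, it is at least $\min_{a\ge0}\{a^2-(1-1/\kappa)(1+a)^2\}=-(\kappa-1)$.
\end{IEEEproof}

Our algorithms handle the sections of each terminal from left to right. A \emph{state} $\tau\in\{0,\dots,L\}^K$ records how many have been handled. In state $\tau$, the number of known layers of terminal $k$ in block $b$ is
\[
x_k(b)=\min\{w,\max\{0,\tau_k-b+1\}\}.
\]
Suppose $\tau_k<L$. Given $\mb Y$ and the known ideal columns, the entries of $\mb W_{k,\tau_k+1}$ in its occupied rows $i$ are independent $\mc N(d_i,v_i)$, with $d_i,v_i$ given by \eqref{eq:drift}. The $v_i$ are deterministic, and $1-\kappa/w\le v_i\le1$ since each layer has unit variance. Define the likelihood ratio of a column $\mb a$ and the information of the next section by
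\be\label{eq:lr}
\log\ell(\mb a)=\sum_i\Big[\frac{a_i^2}2-\frac{(a_i-d_i)^2}{2v_i}-\frac12\log v_i\Big],\qquad \iota_k(\tau)=-\frac1{2N}\sum_i\log v_i .
\ee

\begin{lem}\label{lem:conc}
With $\iota=\iota_k(\tau)$, we have $0\le\iota\le\kappa$. Each of the events $\log\ell(\mb W_{k,\tau_k+1})>N(\iota+\gamma)$ and $\log\ell(\mb W_{k,\tau_k+1})<N(\iota-\gamma)$ has probability at most $p$.
\end{lem}
\begin{IEEEproof}
There are at most $wN$ rows, and $0\le-\log v_i\le2(1-v_i)\le2\kappa/w$. This gives the first claim. For $\mb a=\mb W_{k,\tau_k+1}$, the variables $a_i$ and $g_i=(a_i-d_i)/\sqrt{v_i}$ are standard Gaussian with correlation $\sqrt{v_i}$. So $\frac12(a_i-g_i)(a_i+g_i)$ is distributed as $\sqrt{1-v_i}$ times a product of two independent standard Gaussians. For $|q|\le1$, its moment generating function at $q$ is $(1-q^2(1-v_i))^{-1/2}\le e^{q^2\kappa/w}$. The rows are independent, so each tail is at most $e^{-qN\gamma+q^2N\kappa}$ for $0\le q\le1$. Take $q=\gamma/(2\kappa)$.
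\end{IEEEproof}

\begin{lem}[Chain rule for next sections]\label{lem:chain}
Let $S$ and $F$ be disjoint sets of terminals. Suppose that in state $\tau$ the next section of every $k\in S$ is interior, that $\tau_k=L$ on $F$, and that $\tau_k=0$ outside $S\cup F$. Then
\begin{align}
\sum_{k\in S}\iota_k(\tau)&\ge J(S|V_F,Y)-\gamma|S|,\label{eq:lower}\\
\sum_{k\in S}\iota_k(\tau+1_{S\setminus k})&\le J(S|V_F,Y)+\gamma|S|.\label{eq:upper}
\end{align}
\end{lem}
\begin{IEEEproof}
Let $S_b$ be the set of $k\in S$ whose next section occupies block $b$, so that $\sum_b|S_b|=w|S|$. Let $C_b$ be the conditional covariance of their next layers in one row of that block. Define $x(0)$ to be $w$ on $S\cup F$ and $0$ elsewhere. Because the next sections are interior,
\[
x(b-1)=x(b)+1_{S_b}\quad(1\le b\le B),\qquad x(B)=w1_F .
\]
Let $\Lambda(x)$ be the log-determinant of the covariance, given $Y$, of the layers specified by $x$. Then $\log\det C_b=\Lambda(x(b-1))-\Lambda(x(b))$, and the sum over $b$ telescopes:
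\be\label{eq:tel}
-\tfrac12\sum_b\log\det C_b=-\tfrac12\log\det\Cov(W_S|W_F,Y)=J(S|V_F,Y).
\ee
The last equality holds because $W_k$ is an orthogonal transform of $V_k$ and $w-1$ independent standard Gaussians.

For $c\ge\frac12$ we have $1-c\le-\log c\le1/c-1$, and the outer terms differ by $(1-c)^2/c\le2(1-c)^2$. By Lemma \ref{lem:cond}, the eigenvalues of $C_b$ are within $\kappa/w$ of $1$. Therefore
\[
\tr(I-C_b)\le-\log\det C_b\le\tr(C_b^{-1}-I),
\]
and the outer terms differ by at most $2|S_b|\kappa^2/w^2$. Block $b$ contributes $-\frac12\sum_k\log(C_b)_{kk}\ge\frac12\tr(I-C_b)$ to the left side of \eqref{eq:lower}. It contributes $\frac12\sum_k\log(C_b^{-1})_{kk}\le\frac12\tr(C_b^{-1}-I)$ to the left side of \eqref{eq:upper}. Summing over $b$ and using \eqref{eq:tel} proves both inequalities, since $\kappa^2/w\le\gamma$.
\end{IEEEproof}

\section{SPARC for Joint Encoding and Joint Decoding}\label{sec:mod}
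The algorithms of this section receive $\Sigma$, and they use $\mb Y$ only through the conditional mean $\E[V|Y]$ in each row.

\subsection{Joint Encoding}
Given an observation $\mb Y$, we wish to pick one codeword from each codebook so that together they look like a sample of $\mb V$ given $\mb Y$. With i.i.d.\ codebooks and exhaustive search this is possible if $R(S)>J(S|Y)$ for all non-empty $S$ \cite{EGK}. To allow for binning, we restrict the encoder to a set of \emph{permitted} columns in each section, fixed in advance.

\begin{thm}\label{thm:cov}
Let $(V,Y)$ be regular, let $\mb Y$ be i.i.d.\ and independent of the design matrices, and suppose that
\be\label{eq:covcond}
R(S)\ge J(S|Y)+\epsilon|S|\qquad\text{for all }S\subseteq\{1,\dots,K\}.
\ee
Suppose that at least $e^{NR_k}$ columns are permitted in each interior section of $\mb A_k$, and all columns in each boundary section. There is a randomized encoder that, in $O(K^3)$ operations, produces an array $\mb W$ and selects a permitted column in each section, so that:
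\begin{enumerate}
\item $(\mb W,\mb Y)$ is exactly an ideal array;
\item each selected column equals the corresponding ideal column with probability at least $1-2p$.
\end{enumerate}
In particular, the selected codewords satisfy $P(\mb A_k\beta_k\ne\mb V_k)\le\theta$ for every $k$.
\end{thm}

\emph{Proof of Theorem \ref{thm:cov}}:

\emph{Schedule}: We construct the order of the sections backwards, starting from $\tau=(L,\dots,L)$. Let $S=\{k:\tau_k>0\}$. If the last remaining section of some $k\in S$ is a boundary section, remove it. Otherwise apply \eqref{eq:upper} to the state $\tau-1_S$ with $F=\emptyset$. With \eqref{eq:covcond} this gives
\[
\sum_{k\in S}\iota_k(\tau-1_{\{k\}})\le R(S)-4\gamma|S|.
\]
Remove the last section of a terminal with $\iota_k(\tau-1_{\{k\}})\le R_k-2\gamma$. Continue until $\tau=0$, and reverse the order. When a section of information $\iota$ is reached in this order, it has at least $e^{N(\iota+2\gamma)}$ permitted columns. For boundary sections this follows from $\iota\le\kappa$.

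\emph{Encoder}: Visit the sections in this order. Let $Q$ be the conditional law of the current ideal column given $\mb Y$ and the ideal columns already produced, and let $\ell$ be its likelihood ratio \eqref{eq:lr}. Let $\mb a_1,\dots,\mb a_m$ be the permitted columns. Draw an artificial candidate $\mb a_0\sim Q$. Then draw $j^*\in\{0,\dots,m\}$ with probabilities proportional to $\ell(\mb a_j)$, and take $\mb a_{j^*}$ as the ideal column. If $j^*\ge1$, select column $j^*$. If $j^*=0$, select column $1$. In both cases, later steps use the ideal column.

\emph{Error Analysis}: Condition on the past. Let $\E_0$ denote expectation when $\mb a_0,\dots,\mb a_m$ are all independent standard Gaussian columns. Write $\ell_j=\ell(\mb a_j)$ and $\sigma=\sum_{j=0}^m\ell_j$. The true law of the candidates has density $\ell_0$ relative to this one. For $f\ge0$, symmetry among the $m+1$ indices gives
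\[
\E f(\mb a_{j^*})=\E_0\Big[\frac{\ell_0}{\sigma}\sum_{j=0}^m\ell_jf(\mb a_j)\Big]=\frac1{m+1}\E_0\Big[\sum_{j=0}^m\ell_jf(\mb a_j)\Big]=\int f\,dQ .
\]
So each ideal column has the right conditional law, which proves the first claim. Next, for $\Gamma=e^{N(\iota+\gamma)}$,
\[
P(j^*=0,\ \ell_0\le\Gamma)=\E_0\Big[\frac{\ell_0^2}{\sigma}\,1\{\ell_0\le\Gamma\}\Big]\le\Gamma\,\E_0\frac{\ell_0}\sigma=\frac\Gamma{m+1}\le e^{-N\gamma}\le p .
\]
Averaged over the past, $P(\ell_0>\Gamma)\le p$ by Lemma \ref{lem:conc}. This proves the second claim, and $2pL\le\theta$ by \eqref{eq:par}.

\emph{Complexity}: To find the schedule, maintain for each block the inverse covariance, given $Y$, of its remaining layers. The variances needed are the reciprocals of its diagonal entries. Removing a layer is a rank-one update of cost $O(K^2)$, and there are $BwK$ removals. One Cholesky factorization per block then gives the coefficients of all the conditional means. Evaluating these means and scoring the columns costs $O(K^2)$. \done

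\subsection{Binning}
A decoder will know, for each section, a list of columns in which to look for the ideal one. In this subsection and the next, $\mb Y$ is the observation of the decoder.

\begin{defi}\label{def:lists}
Let $(\mb W,\mb Y)$ be an ideal array. Terminal $k$ has \emph{lists of rate} $R_k$ if each interior section has a random list of $M(R_k)$ columns, each boundary section has a list of one column, and the following hold for every section $t$.
\begin{enumerate}
\item $\mb W_{k,t}$ belongs to the list with probability at least $1-2p$.
\item For every measurable set $\mc F$, the probability that the list contains $\mb W_{k,t}$ and another column $\mb a$ with $(\mb a,\mb W,\mb Y)\in\mc F$ is at most $M(R_k)\,P((\mb G,\mb W,\mb Y)\in\mc F)$. Here $\mb G$ is a standard Gaussian column independent of $(\mb W,\mb Y)$.
\end{enumerate}
\end{defi}

\begin{lem}\label{lem:lists}
Suppose that an ideal array $(\mb W,\mb Y)$ is generated step by step, with one step for each section of $\mb A_k$. Suppose that the columns of a section are independent of all earlier steps, and that later steps depend on its step only through the ideal column. Let $\mb A_k$ have rates $(R,R')$, and let each boundary list consist of the selected column. Then terminal $k$ has lists of the stated rate in each of the following cases.
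\begin{enumerate}
\item[(a)] The encoder of Theorem \ref{thm:cov} is used with all columns permitted. The list is the subsection of the selected column. The rate is $R'$.
\item[(b)] That encoder is used with one subsection permitted in each interior section. The list is the whole section. The rate is $R$.
\item[(c)] The selected indices are fixed in advance, and their columns are the ideal columns. The list is the whole section. The rate is $R$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
The first property follows from Theorem \ref{thm:cov}, and is trivial in case (c). For the second, condition on the past and use the notation of the previous proof. For distinct $j,j'\ge1$ and $f\ge0$,
\be\label{eq:pair}
\E\big[1\{j^*=j\}f(\mb a_j,\mb a_{j'})\big]=\E_0\Big[\frac{\ell_0}\sigma\,\ell_jf(\mb a_j,\mb a_{j'})\Big]\le\frac{\E_0[\ell_jf(\mb a_j,\mb a_{j'})]}{m-1}=\frac{\E f(\mb W_{k,t},\mb G)}{m-1}.
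\ee
The inequality uses symmetry among the $m-1$ indices in $\{0,\dots,m\}\setminus\{j,j'\}$. Take $f(\cdot,\mb a)$ to be the conditional probability of $(\mb a,\mb W,\mb Y)\in\mc F$ given the past and the ideal column. By assumption, this probability does not change if we also condition on $j^*$ and the candidates.

In case (a), $m=M(R)$, and there are $m(M(R')-1)$ ordered pairs $(j,j')$ in a common subsection. Summing \eqref{eq:pair} gives the factor $m(M(R')-1)/(m-1)\le M(R')$. In case (b), $m=M(R')$, and pairs in the permitted subsection give at most the factor $m$. The other $M(R)-m$ columns are independent of $(\mb W,\mb Y)$ and add one each. In case (c), all unselected columns are independent of $(\mb W,\mb Y)$.
\end{IEEEproof}

\subsection{Joint Decoding}
With i.i.d.\ codebooks and exhaustive search, the codewords can be recovered from lists of rates $R_k$ if $R(S)<J(S|V_{S^c},Y)$ for all non-empty $S$. For independent $V_k$ this is the multiple-access region. We say that terminal $k$ is \emph{recovered} if each of its ideal columns is in its list and is picked by the decoder.

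\begin{thm}\label{thm:pack}
Let $(\mb W,\mb Y)$ be an ideal array for a regular pair $(V,Y)$, and let each terminal $k$ have lists of rate $R_k$. Suppose that
\be\label{eq:packcond}
R(S)\le J(S|V_{S^c},Y)-\epsilon|S|\qquad\text{for all }S\subseteq\{k:R_k>0\}.
\ee
There is a decoder that takes $O(K^3)$ operations, of which only $O(K^2)$ depend on $\mb Y$ and the lists, and whose decisions and estimates $\hat{\mb V}_k$ satisfy
\[
\frac1K\sum_{k=1}^KP(k\text{ is not recovered})\le\theta,\qquad\frac1K\sum_{k=1}^K\E\abs{\hat{\mb V}_k-\mb V_k}^2\le\theta .
\]
\end{thm}

\emph{Proof of Theorem \ref{thm:pack}}:

\emph{Schedule}: Call a section \emph{free} if its list has one column. At the outset, and at the end of each round, every terminal advances for as long as its next section is free. So at the start of a round, each terminal in the unfinished set $S$ has $R_k>0$ and an interior next section. Call $k\in S$ \emph{ready} if $\iota_k(\tau)\ge R_k+3\gamma$. During the round, all ready terminals advance by one section. We stop after $T$ rounds. The schedule is deterministic.

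By \eqref{eq:lower} with $F=S^c$ and by \eqref{eq:packcond},
\[
\sum_{k\in S}(\iota_k(\tau)-R_k)\ge4\gamma|S|.
\]
Each term is at most $\kappa$, and is less than $3\gamma$ unless $k$ is ready. Hence at least $\gamma|S|/\kappa$ terminals are ready. At most $L|S|$ sections remain, so each round handles at least a fraction $\gamma/(\kappa L)$ of them. The number of unfinished terminals at the end is therefore at most
\be\label{eq:unfinished}
KL\,e^{-\gamma T/(\kappa L)}\le\theta K/2 .
\ee

\emph{Decoder}: Delete from the lists all columns with $\norm{\mb a}^2>4wN$. For a free section, let $\hat{\mb W}_{k,t}$ be the listed column. For the next section of a ready terminal, compute means $\hat d_i$ from \eqref{eq:drift} in the state at the start of the round, with the earlier decisions in place of the ideal columns. Let $\hat{\mb W}_{k,t}$ be the listed column that maximizes \eqref{eq:lr} with these means. If a list is empty, set $\hat{\mb W}_{k,t}=0$. Finally, put $\hat{\mb V}_k=w^{-1/2}\sum_t\hat{\mb W}_{k,t}$ for finished terminals and $\hat{\mb V}_k=0$ for the rest.

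The coefficients in \eqref{eq:drift} need $O(K^3)$ operations for each block and round, and do not depend on the data. Everything else costs $O(K^2)$.

\emph{Error Analysis}: We first bound the errors that would occur if all earlier decisions were right, and then their propagation. Call a scheduled section \emph{bad} if one of the following occurs:
\begin{enumerate}
\item its ideal column is not in its original list;
\item $\norm{\mb W_{k,t}}^2>4wN$;
\item it is not free, and $\log\ell(\mb W_{k,t})<N(\iota-\gamma)$;
\item it is not free, its ideal column is listed, and another listed column has $\log\ell(\mb a)>N(\iota-2\gamma)$.
\end{enumerate}
Otherwise call it \emph{good}. Here $\ell$ and $\iota$ refer to the scheduled state, and $\ell$ uses the \emph{true} means $d_i$. The first event has probability at most $2p$. The second has probability at most $e^{-wN/2}\le p$ by the Chernoff bound, and the third at most $p$ by Lemma \ref{lem:conc}. Since $\E\,\ell(\mb G)=1$, Definition \ref{def:lists} and Markov's inequality bound the probability of the fourth by $2e^{NR_k}e^{-N(\iota-2\gamma)}\le2e^{-N\gamma}\le2p$. So a section is bad with probability at most $6p$.

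Give a scheduled section cost $0$ if it is good and correctly decoded, and cost
\[
\chi_{k,t}=8+2\norm{\mb W_{k,t}}^2/(wN)
\]
otherwise. The cost is always at least $\norm{\hat{\mb W}_{k,t}-\mb W_{k,t}}^2/(wN)$, and for a good section it is at most $16$. As $\norm{\mb W_{k,t}}^2$ is chi-squared with at most $wN$ degrees of freedom, $\E\chi_{k,t}^2\le108$. By Cauchy-Schwarz, the total cost $\mc B$ of the bad sections satisfies
\be\label{eq:bad}
\E\mc B\le KL\sqrt{108\cdot6p}\le26KL\sqrt p .
\ee

Let $\mc E_r$ be the total cost after round $r$, with $\mc E_0$ the cost of the initial free sections. Consider round $r+1$. In each row, \eqref{eq:drift} shows that the errors in the means are entries of $-w^{-1/2}\Xi(\hat s-s)$, where $\hat s$ is computed from the decisions. By Cauchy-Schwarz, $(\hat s_k-s_k)^2$ is at most the sum of the squared errors in the known layers of terminal $k$. Write $\mb d_k$ for the vector of means of the next section of $k$. Summing over rows and using $\norm\Xi\le\kappa$,
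\be\label{eq:energy}
\sum_{k\text{ ready}}\norm{\hat{\mb d}_k-\mb d_k}^2\le\frac{\kappa^2}w\sum_{(k,t)\text{ handled}}\norm{\hat{\mb W}_{k,t}-\mb W_{k,t}}^2\le\kappa^2N\mc E_r .
\ee

A good free section is always correct. In any other good section, the ideal column leads all other listed columns by at least $N\gamma$ in $\log\ell$. Replacing $\mb d_k$ by $\hat{\mb d}_k$ changes the difference between the scores of two undeleted columns $\mb a,\mb a'$ by
\[
\Big|\sum_i\frac{(a_i-a_i')(\hat d_i-d_i)}{v_i}\Big|\le8\sqrt{wN}\,\norm{\hat{\mb d}_k-\mb d_k}.
\]
An error in a good section thus requires $\norm{\hat{\mb d}_k-\mb d_k}^2\ge N\gamma^2/(64w)$. By \eqref{eq:energy}, the round has at most $64w\kappa^2\mc E_r/\gamma^2$ such errors, of total cost at most $c_0\mc E_r$. So $\mc E_{r+1}$ is at most $(1+c_0)\mc E_r$ plus the cost of the bad sections of round $r+1$. It follows that $\mc E_T\le(1+c_0)^T\mc B$, and \eqref{eq:par} and \eqref{eq:bad} give
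\[
\E\mc E_T\le\theta K/2 .
\]

A finished terminal that is not recovered has cost at least $1$. Since $wN\le n$, the cost of a finished terminal also bounds $\abs{\hat{\mb V}_k-\mb V_k}^2$. The unfinished terminals form a deterministic set, and each has $\E\abs{\mb V_k}^2=1$. Adding \eqref{eq:unfinished} proves both claims. \done

\section{SPARC for Distributed Compression and Multiple Descriptions}\label{sec:src}
Consider an i.i.d.\ jointly Gaussian source. Encoder $e$ observes a part $Z_e$ of it and produces the descriptions in a set $\mc K_e$, where these sets partition $\{1,\dots,K\}$. There may be any number of decoders. A decoder receives the descriptions in some set $\mc D$, observes a part $Y$ of the source, and estimates a part $X$.

In the random coding scheme, encoder $e$ uses a test channel in which $V_{\mc K_e}$ is a linear function of $Z_e$ plus Gaussian noise. The noise may be correlated within $\mc K_e$, but is independent of everything else. Description $k$ has a codebook of rate $R_k$ with bins of rate $R_k'$, and the bin index is sent. One description per encoder gives the Berger-Tung scheme \cite{EGK}. A single encoder gives multiple description coding, with or without binning \cite{Oz,PPR}.

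\begin{thm}\label{thm:src}
Let $0\le R_k'\le R_k\le\kappa$. Suppose that each pair $(V_{\mc K_e},Z_e)$ is regular and that $R(S)\ge J(S|Z_e)+\epsilon|S|$ for all $S\subseteq\mc K_e$. There are nested SPARC encoders of block length $n$, with description rates at most $R_k-R_k'+\epsilon$, that have the following property. Every decoder for which $(V_{\mc D},Y)$ is regular, $\norm{\Cov(X)}\le\kappa$, and
\[
R'(S)\le J(S|V_{\mc D\setminus S},Y)-\epsilon|S|\qquad\text{for all }S\subseteq\{k\in\mc D:R_k'>0\}
\]
can form an estimate with
\be\label{eq:dist}
\big(\E\abs{\mb X-\hat{\mb X}}^2\big)^{1/2}\le\big(\tr\Cov(X|V_{\mc D},Y)\big)^{1/2}+\kappa\sqrt{\theta|\mc D|}.
\ee
Apart from linear estimation, each encoder and decoder takes $O(K^3)$ operations.
\end{thm}

If $X$ has at least $|\mc D|$ components, the root-mean-square error per component is within $\kappa\sqrt\theta$ of its ideal value, whatever the size of the network.

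\begin{corr}
Let encoder $k$ produce the single description $k$. Suppose that $(V,Y)$ and all pairs $(V_k,Z_k)$ are regular and that $\norm{\Cov(X)}\le\kappa$. If $r$ is in the Berger-Tung region,
\[
r(S)\ge I(Z_S;V_S|V_{S^c},Y)\qquad\text{for all }S,
\]
then SPARCs of rates at most $r_k+3\epsilon$ attain \eqref{eq:dist} with $\mc D=\{1,\dots,K\}$. Besides $(\kappa,\epsilon,\theta)$, encoder $k$ needs to know only $r_k$ and the law of $(V_k,Z_k)$.
\end{corr}
\begin{IEEEproof}
Take $R_k=I(V_k;Z_k)+\epsilon$, which is at most $\frac12\log\kappa+1\le\kappa$, and $R_k'=\max\{0,I(V_k;Z_k)-r_k-\epsilon\}$. The condition on $R'$ follows from $J(S|V_{S^c},Y)=\sum_{k\in S}I(V_k;Z_k)-I(Z_S;V_S|V_{S^c},Y)$.
\end{IEEEproof}

Letting $\epsilon,\theta\to0$ with $K=1$ gives the Gaussian Wyner-Ziv function at every distortion. With $K=2$ it gives the rate region of the two-encoder problem \cite{WTV}. Theorem \ref{thm:src} with one encoder, $K=2$ and $R'=0$ gives Ozarow's two-description region \cite{Oz}.

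\emph{Proof of Theorem \ref{thm:src}}:

\emph{Encoder}: Description $k$ has a codebook with rates $(R_k,R_k')$. Encoder $e$ applies Theorem \ref{thm:cov} to $\mb Z_e$ with all columns permitted, and sends the subsection of each selected column. The rate is bounded in \eqref{eq:binrate}.

\emph{Decoder}: Write $\E[X|V_{\mc D},Y]=\Gamma V_{\mc D}+\Gamma'Y$. Run the decoder of Theorem \ref{thm:pack} with the received subsections as lists, and output $\hat{\mb X}=\Gamma\hat{\mb V}_{\mc D}+\Gamma'\mb Y$.

\emph{Error Analysis}: The encoders use independent matrices and independent randomness, and each samples its test channel exactly. So $(\mb W_{\mc D},\mb Y)$ is an ideal array, and the rows of $(\mb X,\mb V,\mb Y)$ have the intended law. By Lemma \ref{lem:lists}(a) the lists have rates $R_k'$, and Theorem \ref{thm:pack} gives $\E\abs{\hat{\mb V}_{\mc D}-\mb V_{\mc D}}^2\le\theta|\mc D|$. Since $\Gamma\Cov(V_{\mc D}|Y)\Gamma^\top\preceq\Cov(X)$, we have $\norm\Gamma\le\kappa$. The triangle inequality gives \eqref{eq:dist}. \done

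\section{SPARC for Broadcasting on Dirty Paper}\label{sec:bc}
A transmitter with several antennas sends independent messages to $K$ single-antenna receivers over the channel
\[
Y=HX+Z+\xi .
\]
Receiver $k$ observes $Y_k$. The interference $Z$ is i.i.d.\ over time, Gaussian, and known in advance to the transmitter. The noise $\xi\sim\mc N(0,I)$ is independent of everything else.

The random coding scheme chooses auxiliary variables $V$ jointly with $(X,Z)$. Each message names a bin, and the encoder searches the $K$ bins for codewords that are jointly typical with the interference. This gives the Marton and Gelfand-Pinsker rates \cite{EGK}
\be\label{eq:marton}
r(S)\le\sum_{k\in S}I(V_k;Y_k)-J(S|Z)\qquad\text{for all }S .
\ee

\begin{thm}\label{thm:bc}
Let $(V,X,Z)$ be jointly Gaussian, with $\Cov(X)=\Omega$. Suppose that $(V,Z)$ and all pairs $(V_k,Y_k)$ are regular, that $\norm{H\Omega H^\top}\le\kappa$, and that $\Var(Z_k)\le\kappa$ for all $k$. Let $r\ge0$ satisfy \eqref{eq:marton}. There is a SPARC scheme of block length at most $2n$ and input covariance at most $\Omega$ in which every receiver $k$ has rate at least $r_k-3\epsilon$ and error probability at most $2\theta$. Apart from linear processing of the state and the input, encoding takes $O(K^3)$ operations and each decoder takes $O(1)$.
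\end{thm}

\begin{corr}
For a scalar channel with power $P$, unit noise and Gaussian interference of any variance, these codes approach the capacity $\frac12\log(1+P)$.
\end{corr}
\begin{IEEEproof}
Take $X\sim\mc N(0,P)$ independent of $Z$, and $V$ proportional to $X+\frac P{1+P}Z$. The hypotheses hold for a finite $\kappa$, and the right side of \eqref{eq:marton} is $\frac12\log(1+P)$ \cite{Costa}.
\end{IEEEproof}

\emph{Proof of Theorem \ref{thm:bc}}:

Drop the receivers with $r_k\le3\epsilon$ and their auxiliary variables. This preserves the hypotheses. Give each remaining receiver a codebook with rates
\[
R_k=I(V_k;Y_k)-\epsilon,\qquad R_k'=I(V_k;Y_k)-r_k+\epsilon .
\]
By \eqref{eq:marton}, $R'$ satisfies \eqref{eq:covcond} for the pair $(V,Z)$, and $0<R_k'<R_k\le\kappa$.

\emph{Encoder}: Message $k$ names the permitted subsection in each interior section of $\mb A_k$. Apply Theorem \ref{thm:cov} to $\mb Z$. Draw each row of $\mb X$ from its conditional law given the ideal $\mb V$ and $\mb Z$, and transmit it.

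The indices selected in the boundary sections are sent in $2(w-1)$ extra slots, each of length $N'=\lceil(\kappa+3)\kappa^2N/\epsilon^2\rceil\le3\kappa^3N/\epsilon^2$. In each slot, the index for receiver $k$ selects a column $\mb U_k$ from a fresh section of $M(\kappa+1)$ standard Gaussian columns of length $N'$. The input in each row is $\kappa^{-1/2}\Omega H^\top U$. Its covariance is $\kappa^{-1}\Omega H^\top H\Omega\preceq\Omega$. The extra slots have total length at most $\epsilon n/(4\kappa)$. Since $r_k\le\kappa$, the rate of message $k$ is at least
\[
\frac{(1-w/B)(r_k-2\epsilon-(\log2)/N)}{1+\epsilon/(4\kappa)}\ge r_k-3\epsilon .
\]

\emph{Decoder}: Receiver $k$ decodes each extra slot by maximum likelihood, treating all other signals as noise. It then runs the decoder of Theorem \ref{thm:pack} for the single terminal $k$, with whole interior sections as lists. The subsections of the decoded columns give the message.

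\emph{Error Analysis}: Let $\Psi=H\Omega H^\top$. We have
\[
3\epsilon<r_k\le I(V_k;Y_k)-I(V_k;Z)\le I(X;Y_k|Z)\le\Psi_{kk}/2 .
\]
In an extra slot, $U_k$ arrives with gain $\Psi_{kk}/\sqrt\kappa$, and the total received variance is at most $2\kappa+1\le3\kappa$. The rest of the received signal is Gaussian and independent of the section of receiver $k$. So the signal-to-noise ratio is at least $12\epsilon^2/\kappa^2$. The union and Bhattacharyya bounds show that the slot fails with probability at most
\[
M(\kappa+1)\,(1+6\epsilon^2/\kappa^2)^{-N'/2}\le e^{N(\kappa+2)}e^{-N'\epsilon^2/\kappa^2}\le e^{-N}\le p .
\]
Now consider a receiver that is given the true boundary indices. The pair $(\mb W_k,\mb Y_k)$ is an ideal array, and its lists have rate $R_k$ by Lemma \ref{lem:lists}(b). By Theorem \ref{thm:pack} this receiver errs with probability at most $\theta$. The actual error probability is at most $\theta+2wp\le2\theta$. \done

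\section{SPARC for Interference and Relay Networks}\label{sec:ic}
\subsection{Multiple-Access and Interference Channels}
Let $V_1,\dots,V_K$ be independent standard Gaussian streams. A transmitter may send a linear combination of several streams. A receiver with at most $K$ antennas observes $Y=HV+\xi$, where $\xi\sim\mc N(0,I)$. Each receiver has its own matrix $H$, which only it needs to know.

With i.i.d.\ Gaussian codebooks, a receiver can decode a set $\mc D$ of streams and treat the rest as noise, at rates up to
\be\label{eq:mac}
r(S)\le I(V_S;Y|V_{\mc D\setminus S})\qquad\text{for all }S\subseteq\mc D .
\ee
Letting each receiver choose any $\mc D$ that contains its own streams gives the region of optimal decoding for such codebooks \cite{BET,BEK}. Special cases are the multiple-access capacity region and the Han-Kobayashi region with Gaussian inputs and no time sharing.

A small average error over $\mc D$ is not enough here, since the receiver may want just one stream. As in \cite{JB1}, we add an outer code. The following is a standard property of concatenated codes.

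\begin{fact}\cite{Forney,Jus}\label{fact:outer}
For every $\delta>0$ there is an $\alpha\in(0,\frac12)$ such that, for all sufficiently large lengths, some binary code of rate at least $1-\delta$ corrects every pattern of at most a fraction $\alpha$ of errors, with polynomial-time encoding and decoding.
\end{fact}

\begin{thm}\label{thm:ic}
Given $\kappa$ and $\epsilon$, there are constants $\theta$ and $m_0$ such that the following holds for all $K$, all $m\ge m_0$ and all $r\in[0,\kappa]^K$. There are SPARCs with outer codes, of block length $mn$ and rates at least $r_k-2\epsilon$, whose ensemble for stream $k$ depends only on $(r_k,\kappa,\epsilon,m)$. Every receiver that satisfies $\norm H^2\le\kappa-1$ and \eqref{eq:mac} recovers all messages in $\mc D$, except with probability at most
\[
5Ke^{-2\theta^2m}.
\]
It uses $O(K^3+K^2m)$ operations and at most $K$ runs of an outer decoder.
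\end{thm}

Error probability $\eta$ is thus reached at block length $O(\log(K/\eta))$. The order $\log K$ cannot be improved. Take $H=I$ and any codes of length $n_0$ with at least two messages per user and codeword power at most $P$. Each user then errs independently, with probability at least $\Phi(-\sqrt{Pn_0})$, where $\Phi$ is the normal distribution function. All users are correct with probability $\frac12$ only if $n_0\ge(2-o(1))(\log K)/P$.

\emph{Proof of Theorem \ref{thm:ic}}:

Take $\alpha$ from Fact \ref{fact:outer} with $\delta=\epsilon/(2\kappa)$, and set $\theta=\alpha/5$.

\emph{Encoder}: Stream $k$ uses $m$ frames, with independent codebooks of rate $R_k=r_k-\epsilon$. The bits of its outer codeword select the interior columns. Boundary sections use their first column. If $R_k\le0$, the stream carries no message. Otherwise its outer codeword has at least $m$ bits, and its rate is at least $(1-w/B)(1-\delta)R_k\ge r_k-2\epsilon$.

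\emph{Decoder}: Decoding proceeds in phases, starting from $S=\mc D$. In a phase, the streams in $\mc D\setminus S$ are already known. The decoder of Theorem \ref{thm:pack} is applied to $V_S$ in each frame, with observation $(Y,V_{\mc D\setminus S})$. The receiver also simulates $m$ independent frames of this decoding problem, with fresh matrices, and counts the failures of each stream. It runs the outer decoders of the $\lceil|S|/2\rceil$ streams with the fewest simulated failures, filling in undecided bits arbitrarily. It re-encodes these streams and removes them from $S$.

Computing $\E[V_{\mc D}|Y]$ in all rows costs $O(K^3+K^2m)$. A simulation needs only $V_S$ and its conditional mean, which have dimension $|S|$. A phase therefore costs $O(K|S|(|S|+m))$, and the sizes $|S|$ sum to at most $2K$.

\emph{Error Analysis}: To bound the probability of a first error, we may suppose that each phase is given the true $\mb V_{\mc D\setminus S}$. Since $\Cov(V|Y)=(I+H^\top H)^{-1}$, the pair in each phase is regular. The streams are independent, so \eqref{eq:mac} implies \eqref{eq:packcond}, and Lemma \ref{lem:lists}(c) applies.

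Let $q_k$ be the probability that stream $k$ is not recovered in one frame of the phase with set $S$. By symmetry of the columns, it does not depend on the transmitted indices. By Theorem \ref{thm:pack}, the average of $q_k$ over $S$ is at most $\theta$, so at least $\lceil|S|/2\rceil$ streams have $q_k\le2\theta$. By Hoeffding's inequality, all simulated failure rates in all phases are within $\theta$ of the true values, except with probability $4Ke^{-2\theta^2m}$. In that case every chosen stream has $q_k\le4\theta$.

The sets $S$ depend only on the simulations, and so are independent of the actual frames. Each chosen stream then fails in more than $5\theta m=\alpha m$ actual frames with probability at most $e^{-2\theta^2m}$. Otherwise at most a fraction $\alpha$ of its bits are wrong, and its outer decoder succeeds. A union bound completes the proof. \done

\subsection{Compress-and-Forward Relays}
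Now let the $K$ streams be heard by $K'$ relays. Relay $j$ observes $Y_j=(HV)_j+\xi_j$ and has a noiseless link to the destination. The destination may also have its own observation $Y_0=H_0V+\xi_0$. All noises are independent and Gaussian. Let $U_j$ be the sum of $Y_j$ and independent Gaussian noise, scaled to unit variance. Joint decompression and decoding \cite{SSSK,ZXYC} with link rates $C_j$ supports the rates that satisfy
\be\label{eq:relay}
r(S)\le\sum_{j\in S'}\big[C_j-I(U_j;Y_j|V)\big]+I(V_S;U_{S'^c},Y_0|V_{S^c})
\ee
for all sets $S$ of streams and $S'$ of relays.

\begin{thm}\label{thm:relay}
Suppose that $((V,U),Y_0)$ and all pairs $(U_j,Y_j)$ are regular, and that $r\in[0,\kappa]^K$ satisfies \eqref{eq:relay}. SPARCs of block length $n$ attain rates at least $r_k-2\epsilon$ with link rates at most $C_j+3\epsilon$, and the expected number of wrong messages is at most $\theta(K+K')$. Each relay takes $O(1)$ operations. Apart from linear estimation from $Y_0$, the destination takes $O((K+K')^3)$.
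\end{thm}
\begin{IEEEproof}
Stream $k$ uses one frame of rate $r_k-\epsilon$ as above, with no outer code. Relay $j$ uses the encoder of Theorem \ref{thm:src} with rates $I(U_j;Y_j)+\epsilon$ and $\max\{0,I(U_j;Y_j)-C_j-\epsilon\}$. The columns of the streams and the ideal columns of the relays form an ideal array for $((V,U),Y_0)$. Parts (c) and (a) of Lemma \ref{lem:lists} give the rates of the lists. The $U_j$ and $Y_0$ are independent given $V$, so
\[
J(S\cup S'|V_{S^c},U_{S'^c},Y_0)=I(V_S;U_{S'^c},Y_0|V_{S^c})+\sum_{j\in S'}\big[I(U_j;Y_j)-I(U_j;Y_j|V)\big].
\]
Hence \eqref{eq:relay} implies \eqref{eq:packcond}, and Theorem \ref{thm:pack} applies to the $K+K'$ terminals.
\end{IEEEproof}

\section{Conclusion}
For well-conditioned Gaussian variables, coupled sparse regression codes provide the covering, packing and binning steps of random coding. Their block length does not depend on the number of terminals, and their algorithms are cubic in that number. We applied them to each of the four kinds of network problem named at the end of \cite{VT}.

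Three questions remain. The first is whether the section size can be made polynomial in $1/\epsilon$ while the block length stays independent of $K$, perhaps with soft decisions. The second is whether the average in Theorem \ref{thm:pack} can be replaced by a bound for every terminal. The third is how far the method extends beyond Gaussian laws. The proofs use that the means in Lemma \ref{lem:cond} are computable and Lipschitz, which makes smooth, strongly log-concave laws a natural next case.

\end{document}
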